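\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}

\title{Online Sampling from Gaussian Processes\\ in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic Gaussian process (GP) data are often needed one point at a time, with each input chosen after the previous output has been seen. For a general kernel this is done by extending a Cholesky factor, at a cost of $O(n^3)$ for $n$ points. We show that $\Ot(n^\omega/\sigma^4)$ operations suffice, where $\sigma^2$ is the noise variance and $\omega$ is the matrix multiplication exponent. The guarantee covers every bounded kernel and every adaptive choice of inputs: the whole transcript is within total variation distance $\eps$ of an exact one, at a cost polylogarithmic in $1/\eps$.
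\end{abstract}

\section{Introduction}

\subsection{Motivation}
Stephenson, Allison and Pyzer-Knapp \cite{SAP} ask how cheaply one can generate a benchmark dataset that no test can tell from a GP sample. They analyse two methods. Random Fourier features (RFF) \cite{RR} deliver the data one point at a time, but need a stationary kernel, and the bound obtained is $O(n^3\log n)$. Contour integral quadrature (CIQ) \cite{Pleiss} is subcubic and accepts any kernel, but must see every input before it produces an output. We ask whether one sampler can have both advantages:
\begin{quote}
\emph{Can an arbitrary GP be sampled one point at a time, indistinguishably from the truth, in subcubic total time?}
\end{quote}
The question arises whenever the method being benchmarked chooses its own inputs, as in Bayesian optimisation and active learning. It also arises in simulating a dynamical system $x_{t+1}=f(x_t)+\xi_t$, where the cubic cost is a recognised obstacle \cite{Ialongo,Wilson}. We show that the answer is yes. To our knowledge, no subcubic bound for general kernels has been published.

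\subsection{Sampling one point at a time}
Let $k$ be a positive semidefinite kernel with $k(x,x)\le1$ and let $0<\sigma\le1$. In round $t=1,\dots,n$ a \emph{user} supplies $x_t$, which may depend on $y_1,\dots,y_{t-1}$, and the sampler returns $y_t$. The sampler may evaluate $k$ on the inputs supplied so far, and its random coins are private. Write
\[A_{st}=k(x_s,x_t)+\sigma^2\mathbf 1\{s=t\}.\]
The exact sampler draws $y_t$ from its conditional law under $\N(0,A)$. This reproduces $y_t=f(x_t)+\xi_t$ with $f\sim\mathcal{GP}(0,k)$ and independent $\xi_t\sim\N(0,\sigma^2)$.

We count exact real operations, including comparisons, $\sqrt{\cdot}$, $\exp$, $\log$ and uniform or normal draws. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Any $\omega>9/4$ is allowed \cite{OpenAI,Pass}. The notation $\Ot$ hides a fixed power of $\log(n/\eps)$.

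Our sampler costs $\Ot(n^\omega/\sigma^4)$ (Theorem \ref{thm:main}). At fixed noise this is $n^{2.25+o(1)}$, which is the cost of a Cholesky factorisation with all inputs known in advance. It is also below the $O(n^{2.375}\log n)$ listed in \cite{SAP} for preconditioned CIQ.

\subsection{Outline}
The sampler alternates between conditioning on past outputs (section \ref{sec:lc}) and randomly compressing the result (section \ref{sec:ct}). Section \ref{sec:ind} gives the guarantee. Section \ref{sec:lb} gives lower bounds, including one showing that, within dense linear algebra, computing the predictive variances accurately enough to sample from them remains cubic. All proofs are in the appendices.

Throughout we take $n=2^m\ge2$ and $0<\eps<1/2$, and set
\[L=c_0\log(n/\eps),\qquad J=m(m+2),\qquad \delta=\frac1{2J},\qquad \gamma=\frac{4L}{\delta^2}.\]
Here and below $c_0,c_1,c_2$ are sufficiently large absolute constants.

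\section{Layered Conditioning (LC)}
\label{sec:lc}
Postponing updates so that they can be applied by fast matrix multiplication is standard in dynamic algorithms \cite{Sankowski}. On its own it does not help here, since each new kernel column must still be multiplied by an $n\times n$ matrix. We therefore store that matrix in layers which can be compressed separately. The layers come from repeated random halving of the past inputs, as in recursive Nystr\"om methods \cite{Cohen,Musco}, with elimination from coarse to fine as in \cite{Schafer}.

A \emph{window} $W$ is a dyadic interval of rounds, and $O$ is the set of rounds before it. A \emph{state} for $W$ consists of a vector $a\in\R^O$, sets $O=O_0\supseteq\dots\supseteq O_m$, and matrices $P_0,\dots,P_m$ whose columns are indexed by $O$. The matrix $P_i$ vanishes outside the columns $O_i$. Once the inputs in $W$ are known, the state determines
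\[\mu=A_{WO}a,\qquad Z_i=P_iA_{OW},\qquad S_i=A_{WW}-\sum_{l=i}^mZ_l^TZ_l,\qquad S_{m+1}=A_{WW}.\]
It stands for the law $y_W\sim\N(\mu,S_0)$. The state itself does not depend on the inputs in $W$.

\begin{definition}[Regular state]
Put $\eta_j=\sigma^2(1-\delta)^j$ and $\lambda_j=(j+1)\gamma/\eta_j$. For given inputs, a state is \emph{$j$-regular} if $S_0\succeq\eta_jI$ and $S_i\preceq2^i\lambda_jS_0$ for $0\le i\le m$.
\end{definition}

Note that $\eta_j\ge\sigma^2/2$ for $j\le J$, and that $\lambda_{j+1}=(\lambda_j+\gamma/\eta_j)/(1-\delta)$. Since $A_{WW}\preceq2nI$, the upper bound extends to $i=m+1$. A $j$-regular state therefore satisfies
\begin{equation}\label{eq:layer}
Z_i^TZ_i\preceq S_{i+1}\preceq 2^{i+1}\lambda_jS_0,\qquad Z_i^TZ_i\preceq A_{WW}.
\end{equation}
Layer $i$ can be about $2^i$ times larger than the covariance being sampled, so its sketch will need $2^i$ times as many rows. In exchange it will have only about $n/2^i$ nonzero columns.

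Let $U$ and $V$ be the first and second halves of $W$. A state for $W$ is also a state for $U$. Once $y_U$ has been output, LC builds a state for $V$ as follows. Square brackets denote submatrices, and $a$ and the $P_l$ are padded with zeros on $U$.

\begin{algo}[LC]\label{alg:lc}\leavevmode
\begin{enumerate}
\item Set $U_0=U$ and $U_{m+1}=\emptyset$. For $i<m$, form $U_{i+1}$ by keeping each element of $U_i$ independently with probability $1/2$. Abort if some $|U_i|>2^{1-i}|U|+L$. Set $O_i'=O_i\cup U_i$.
\item For each $i$, order $U_i$ with $U_{i+1}$ first. Let $E_i$ be the rows $U_i$ of the identity on $O\cup U$, and put
\[F_i=E_i-\sum_{l>i}Z_l[U_i]^TP_l,\qquad
H_i=\begin{pmatrix}S_{i+1}[U_i,U_i]&Z_i[U_i]^T\\ Z_i[U_i]&I\end{pmatrix}.\]
\item Compute the Cholesky factorisation $H_i=G_iG_i^T$. Let $P_i'$ be $G_i^{-1}\binom{F_i}{P_i}$ with its first $|U_{i+1}|$ rows deleted.
\item Set $a'=a+(F_0-Z_0[U]^TP_0)^TS_0[U,U]^{-1}(y_U-\mu_U)$.
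\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:lc}
Fix the inputs, the outputs and a $j$-regular state for $W$. With probability $1-O(n^2e^{-L})$, LC returns a $(j+1)$-regular state for $V$ which satisfies
\[\N(y_W;\mu,S_0)=\N(y_U;\mu_U,S_0[U,U])\,\N(y_V;\mu',S_0').\]
\end{lemma}

\section{Compensated Thinning (CT)}
\label{sec:ct}
Unbiased random sparsification of Schur complements is the basis of approximate Gaussian elimination \cite{KS}. There a small spectral error is enough. Total variation distance is instead governed by the Frobenius error, which can be far larger than $1$ at the sketch sizes we can afford.

We therefore let the law be wrong for each individual sketch and make it right on average. A mixture of centred Gaussians has excess kurtosis, so an unbiased covariance is not sufficient. To cancel the excess, we also shift the mean by random terms with slightly lighter than Gaussian tails, and subtract their variance from the covariance. The observation noise leaves room for this subtraction. Holding back noise to absorb an approximation error is an idea we take from the CIQ sampler of \cite{SAP}.

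Given $1\le\Lambda\le T$, define
\begin{equation}\label{eq:par}
r=\frac{c_2L^3\Lambda T}{\delta^2},\qquad \tau=\frac{\delta}{c_1LT},\qquad \kappa=\frac1{r\tau},\qquad R=r\kappa^2L^2.
\end{equation}
With $\phi_v$ the $\N(0,v)$ density, let
\[\psi(\zeta)=\frac{\phi_{1-\kappa}(\zeta)}{\phi_1(\zeta)}-1+\frac\kappa2(\zeta^2-1).\]

\begin{algo}[CT, applied to a pair $(a,P)$]\label{alg:ct}\leavevmode
\begin{enumerate}
\item Create a $\mathrm{Poisson}(r)$ number of \emph{plain atoms} $(w,s)=(0,1/r)$.
\item Draw a $\mathrm{Poisson}(2R)$ number of independent $\zeta\sim\N(0,1)$. Each yields a \emph{corrective atom} $(w,s)=(\sqrt\tau\zeta,\tau)$ with probability $\frac12(1-r\psi(\zeta)/R)_+$.
\item Abort if there are more than $6r$ atoms. Otherwise draw an independent $g\sim\N(0,I)$ for each atom. Return $\hat a=a+\sum wP^Tg$ and the matrix $\hat P$ with rows $\sqrt s\,g^TP$.
\end{enumerate}
\end{algo}

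\begin{lemma}\label{lem:ct}
Fix $S\succ0$, a vector $z$ and a matrix $Z=PA_{OW}$ such that
\[Z^TZ\preceq\Lambda S,\qquad \Tr(ZS^{-1}Z^T)\le T,\qquad \|ZS^{-1}z\|^2\le T.\]
Put $\hat Z=\hat PA_{OW}$, $\hat S=S+Z^TZ-\hat Z^T\hat Z$ and $\nu=A_{WO}(\hat a-a)$. Let $\mathcal G$ be the event that CT does not abort and $(1-\delta)S\preceq\hat S\preceq(1+\delta)S$. Then
\[\E\big[\mathbf 1_{\mathcal G}\,\N(z;\nu,\hat S)\big]\ge\big(1-O(re^{-L/4})\big)\,\N(z;0,S).\]
\end{lemma}

\subsection{The sampler}
We call the following procedure on $W=\{1,\dots,n\}$ with the empty state.

\begin{algo}[Serving a window $W$]\label{alg:main}\leavevmode
\begin{enumerate}
\item Set $T=16L|W|/\sigma^2$. For $i=0,\dots,m$ in turn, set $\Lambda=\min\{2^{i+1}\lambda_J,T\}$ and apply CT to $(a,P_i)$ if $P_i$ has more than $6r$ rows.
\item If $W=\{t\}$, receive $x_t$ and output $y_t\sim\N(\mu,S_0)$.
\item Otherwise serve $U$ using a copy of the state, and then discard the copy. Apply LC to the retained state and serve $V$ using the result.
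\end{enumerate}
The sampler also aborts if a matrix it must factorise is not positive definite. After an abort it outputs zeros.
\end{algo}

\begin{lemma}\label{lem:cost}
Algorithm \ref{alg:main} uses at most $n(n+1)/2$ kernel evaluations and $\Ot(n^\omega/\sigma^4)$ other operations.
\end{lemma}

\section{``Indistinguishable'' transcripts}
\label{sec:ind}
We extend the criterion of \cite{SAP} by allowing the tester to choose the inputs. The \emph{transcript} is the sequence $(x_t,y_t)_{t\le n}$.

\begin{definition}[$\eps$-accurate]
An online sampler is \emph{$\eps$-accurate} if, for every kernel with $k(x,x)\le1$ and every user, its transcript is within total variation distance $\eps$ of the exact sampler's transcript.
\end{definition}

A user who must guess which of the two samplers it faces, under a uniform prior, then errs with probability at least $(1-\eps)/2$.

\begin{theorem}\label{thm:main}
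Algorithm \ref{alg:main} is $\eps$-accurate. Hence $n$ adaptive queries to any such GP can be answered with $O(n^2)$ kernel evaluations and $\Ot(n^\omega/\sigma^4)$ operations.
\end{theorem}

The outputs leak information about the sketches, so an adaptive user's inputs are not independent of them. This is why Lemmas \ref{lem:lc} and \ref{lem:ct} bound densities at a \emph{fixed} transcript. We combine those bounds in the manner of Patarin's H-coefficient technique \cite{Patarin}.

\begin{remark}
The same bound holds for sampling online from the posterior predictive law given $n$ observations with arbitrary values. Use a root window of length $2n$ whose first half is the data, and serve only its second half. The proof is unchanged.
\end{remark}

\section{Lower bounds}
\label{sec:lb}
Say that an online algorithm has a \emph{fixed schedule} if the memory cells it reads in each round depend only on its coins. In round $t$ it is given its coins and the column $(k(x_s,x_t))_{s\le t}$ for free. Anything else from earlier rounds must be read from memory. Its \emph{traffic} is the expected total number of bits read. Dense linear algebra without pivoting has this access pattern, and so does Algorithm \ref{alg:main}, apart from its abort flag.

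\begin{lemma}\label{lem:lb}
There is a constant $c>0$ such that the following hold for all large $n$, even for inputs fixed in advance.
\begin{enumerate}
\item[(i)] Every $\frac1{20}$-accurate sampler makes $\Omega(n^2)$ kernel evaluations in expectation on some kernel.
\item[(ii)] If $\sigma\le c$, every $\frac1{20}$-accurate sampler with a fixed schedule has traffic $\Omega(n^2\min\{\sigma^{-4},n\})$.
\item[(iii)] Let $\sigma\le1$ and $\alpha\le c$. A fixed-schedule algorithm that, in each round, returns the predictive variance to within $\alpha$ with probability $3/4$ has traffic $\Omega(n^2\min\{\alpha^{-2},n\})$.
\end{enumerate}
\end{lemma}

Part (iii) explains why we do not estimate the predictive moments and plug them in. Errors of size $\alpha$ in every round add up to a KL divergence of order $n\alpha^2$. That route therefore calls for $\alpha\lesssim n^{-1/2}$, where the lower bound is cubic. A related gap between low and high accuracy appears in dynamic regression \cite{JPW}.

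\section{Discussion and conclusion}
A noisy GP can be sampled adaptively, with the guarantee proposed in \cite{SAP}, in essentially the time needed to multiply two matrices. If the matrix multiplication exponent is $2$, the power of $n$ is optimal.

The result is asymptotic and we report no experiments. The logarithmic factors are large, and nothing is gained with schoolbook multiplication. Parts (ii) and (iii) of Lemma \ref{lem:lb} apply only to fixed schedules and count bits, whereas Theorem \ref{thm:main} counts real operations.

When the inputs are known in advance, simpler methods should be used. For example, one can run a Gibbs sampler for $\N(0,A^{-1})$ and multiply by $A$ \cite{LD}, which by the rate in \cite{ALZ} costs $n^2/\sigma^2$ up to logarithms. Appendix \ref{app:table} compares the methods.

\appendix

\section{``Indistinguishable'' transcripts}
We deduce Theorem \ref{thm:main} from Lemmas \ref{lem:lc}--\ref{lem:cost}. By conditioning on the user's randomness we may assume the user is deterministic. A vector $y\in\R^n$ then determines all the inputs, and the exact sampler has density $p(y)=\N(y;0,A(y))$.

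\subsection{Stages}
Group the steps of Algorithm \ref{alg:main} by depth in the tree of windows. Stage $0$ is the root with its empty state, which is $0$-regular. Each of the $m$ further depths contributes one \emph{splitting} stage, followed by $m+1$ \emph{thinning} stages, one for each layer. The last stage is therefore $J$.

At each stage the rounds are partitioned into windows, and each window has a state. Give every pair of stage and window its own independent coins. The state of $W$ is a function of the coins and of the outputs before $W$.

For arbitrary $y$, compute all states as though $y$ were the output, and set
\[q_j(y)=\prod_{W\text{ at stage }j}\N(y_W;\mu,S_0),\]
where each factor uses the state of its own window. Set $q_j(y)=0$ instead if, at some stage $j'\le j$, a step aborts or a state fails to be $j'$-regular. Then $q_0=p$. Given its coins, the algorithm's output lies in a set $E$ with probability at least $\int_Eq_J$.

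Call $y$ \emph{typical at stage $j$} if every window of that stage satisfies
\[\beta^TA_{WW}\beta\le16L|W|/\sigma^2,\qquad\text{where }\beta=S_0^{-1}(y_W-\mu).\]

\begin{lemma}\label{lem:typ}
For every value of the coins, $\int q_j\le1$, and the integral of $q_j$ over atypical $y$ is at most $\sqrt2\,ne^{-L}$.
\end{lemma}

\begin{proof}
Generate $y$ sequentially as follows. In round $t$, take the stage-$j$ state of the window containing $t$. Stop if this state is undefined, or if the leading submatrix of $S_0$ through round $t$ is not $\succeq\sigma^2I/2$. Otherwise draw $y_t$ from its conditional law under $\N(\mu,S_0)$. The density of the runs that never stop dominates $q_j$, which gives the first claim.

Fix $W$. For $t\in W$ let $\rho_t$ be row $t$ of the inverse Cholesky factor of $S_0$, and let $h_t$ be row $t$ of the Cholesky factor of $A$. Both are determined before $y_t$ is drawn, and hence so is $d_t=\sum_{s\le t}\rho_{ts}h_s$. Given the past, $\zeta_t=\rho_t^T(y_W-\mu)$ is standard normal. With sums restricted to $W$, put
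\[X_t=\sum_{s\le t}\zeta_sd_s,\qquad \Theta_t=\sum_{s\le t}\|d_s\|^2.\]
At the end of the window $\|X_t\|^2=\beta^TA_{WW}\beta$. Also $\Theta_t=\Tr(A_{\le t}S_{0,\le t}^{-1})$ for the leading submatrices on $W$, so $\Theta_t\le\Theta:=4|W|/\sigma^2$.

For $\zeta\sim\N(0,1)$, $\lambda>0$ and $\varrho=1-2\lambda\|d\|^2>0$, a Gaussian integral and Cauchy--Schwarz give
\[\E e^{\lambda\|x+\zeta d\|^2}\le\varrho^{-1/2}e^{\lambda\|x\|^2/\varrho}.\]
Taking $\lambda=1/(2(\Theta+\Theta_t))$ shows that
\[(\Theta+\Theta_t)^{-1/2}\exp\Big(\frac{\|X_t\|^2}{2(\Theta+\Theta_t)}\Big),\]
set to zero on stopping, is a supermartingale. Hence $\E[\exp(\beta^TA_{WW}\beta/(4\Theta));\text{ no stop}]\le\sqrt2$. Markov's inequality at level $4\Theta L$ and a union bound over windows finish the proof.
\end{proof}

\subsection{Bounding the total variation distance}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $y$ and the coins of stages up to $j$, with $q_j(y)>0$. Write $\E'$ for the average over the coins of stage $j+1$, which are independent across windows. We claim that
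\begin{equation}\label{eq:step}
\E'q_{j+1}(y)\ge\big(1-O(n^3e^{-L/4})\big)\,q_j(y)\,\mathbf 1\{y\text{ typical at stage }j\}.
\end{equation}

At a splitting stage, first halves inherit regularity by passing to principal submatrices. Lemma \ref{lem:lc} handles the second halves and gives \eqref{eq:step}.

At a thinning stage for layer $i$, a window whose layer is left alone keeps its factor and its regularity. For any other window we have $r\le n$, since $P_i$ never has more than $|O_i|$ rows (see the proof of Lemma \ref{lem:cost}). Apply Lemma \ref{lem:ct} with $S=S_0$, $Z=Z_i$ and $z=y_W-\mu$. By \eqref{eq:layer} and typicality,
\[\Tr(Z_iS_0^{-1}Z_i^T)\le\Tr(A_{WW}S_0^{-1})\le T,\qquad \|Z_i\beta\|^2\le\beta^TA_{WW}\beta\le T.\]
The trace bound gives $Z_i^TZ_i\preceq TS_0$, which together with \eqref{eq:layer} gives $Z_i^TZ_i\preceq\Lambda S_0$. So the hypotheses hold.

On $\mathcal G$, each $S_l$ either is unchanged or changes by $\hat S_0-S_0$. Thus
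\[\hat S_0\succeq(1-\delta)S_0\succeq\eta_{j+1}I,\qquad \hat S_l\preceq(2^l\lambda_j+\delta)S_0\preceq2^l\lambda_{j+1}\hat S_0,\]
and the new state is $(j+1)$-regular. Multiplying the conclusion of Lemma \ref{lem:ct} over windows gives \eqref{eq:step}.

Let $\bar q_j$ be the average of $q_j$ over all coins. By \eqref{eq:step} and Lemma \ref{lem:typ}, $\int(\bar q_j-\bar q_{j+1})_+=O(n^3e^{-L/4})$. Therefore
\[\TV\le\int(p-\bar q_J)_+=O(Jn^3e^{-L/4})\le\eps\]
when $c_0$ is large. The cost is given by Lemma \ref{lem:cost}.
\end{proof}

\section{Layered Conditioning}
We use the matrix Chernoff bound \cite{Tropp}: if $X_l$ are independent $d\times d$ matrices with $0\preceq X_l\preceq bI$ and $\sum\E X_l=I$, then $\sum X_l\succeq(1-\delta)I$ except with probability at most $de^{-\delta^2/(2b)}$.

\begin{proof}[Proof of Lemma \ref{lem:lc}]
A binomial variable with mean $x$ exceeds $2x+L$ with probability at most $e^{(e-1)x-2x-L}\le e^{-L}$. So step 1 aborts with probability at most $(m+1)e^{-L}$.

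\emph{The new law.} Write $S|U'=S[V,V]-S[V,U']S[U',U']^{-1}S[U',V]$. By the definition of $F_i$,
\[Y:=\binom{F_i}{P_i}A_{O\cup U,V}=\binom{S_{i+1}[U_i,V]}{Z_i[V]}.\]
We compute the Schur complement of $H_i$ in $\left(\begin{smallmatrix}H_i&Y\\Y^T&S_{i+1}[V,V]\end{smallmatrix}\right)$ in two ways. Eliminating the identity block first leaves $S_i$ restricted to $U_i\cup V$. Hence $H_i\succ0$, and the Schur complement is $S_i|U_i$.

Alternatively, subtract the outer products of the rows of $G_i^{-1}Y$ from $S_{i+1}[V,V]$ in order. The first $|U_{i+1}|$ rows produce $S_{i+1}|U_{i+1}$, and the remaining rows form $Z_i'$. Thus
\[S_i|U_i=S_{i+1}|U_{i+1}-Z_i'^TZ_i'.\]
Downward induction from $S_{m+1}|\emptyset=A_{VV}$ gives $S_i'=S_i|U_i$. In particular $S_0'=S_0|U\succeq\eta_jI$. Since $(F_0-Z_0[U]^TP_0)A_{O\cup U,V}=S_0[U,V]$, the new mean is the conditional mean. This proves the factorisation.

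\emph{Regularity.} Fix $i$ and write $S_i$ as the Gram matrix of vectors $v_t\in\R^W$, so that $\|v_t\|^2\le2$. Put $\Gamma=\sum_{t\in U}v_tv_t^T$ and $\Gamma_i=\sum_{t\in U_i}v_tv_t^T$. Whiten $\gamma I+\Gamma_i$ by its mean, and split $\gamma I$ into $\lceil\gamma\rceil$ equal deterministic summands. The Chernoff bound with $b=2/\gamma$ gives
\[\gamma I+\Gamma_i\succeq(1-\delta)(\gamma I+2^{-i}\Gamma)\]
except with probability $ne^{-L}$. On this event take $c\in\R^V$ and $v=\sum_{t\in V}c_tv_t$. The formula for the optimal value of ridge regression, used twice, gives
\begin{align*}
c^TS_i'c&=\min_{b\in\R^{U_i}}\Big\|v+\sum_tb_tv_t\Big\|^2\le\gamma v^T(\gamma I+\Gamma_i)^{-1}v\le\frac{2^i\gamma}{1-\delta}\,v^T(2^i\gamma I+\Gamma)^{-1}v\\
&=\frac1{1-\delta}\min_{b\in\R^U}\Big\{\tbinom bc^TS_i\tbinom bc+2^i\gamma\|b\|^2\Big\}\\
&\le\frac{2^i(\lambda_j+\gamma/\eta_j)}{1-\delta}\min_{b\in\R^U}\tbinom bc^TS_0\tbinom bc=2^i\lambda_{j+1}\,c^TS_0'c.
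\end{align*}
A union bound over $i$ completes the proof.
\end{proof}

\section{Compensated Thinning}

\subsection{Preliminaries}
We choose $c_1\ge10$ first and then $c_2\ge10c_1^2$. Put $u=LT/\Lambda$. From \eqref{eq:par} and $\delta\le1/4$,
\begin{equation}\label{eq:sizes}
L\le u\le r,\qquad \frac{26T^2}r\le R=\frac{c_1^2}{c_2}u\le\frac u{10},\qquad \kappa\le\frac1{10},\qquad \tau T\le\frac1{40}.
\end{equation}
We have $\psi\phi_1=\phi_{1-\kappa}-\phi_1+\kappa\,\partial_v\phi_v|_{v=1}$, so $\int\psi\phi_1=0$. By Taylor's theorem, for each $\zeta$ there is $v\in[1-\kappa,1]$ with
\[\psi(\zeta)=\frac{\kappa^2}{8v^2}\,\mathrm{He}_4(\zeta/\sqrt v)\,\frac{\phi_v(\zeta)}{\phi_1(\zeta)},\qquad \mathrm{He}_4(x)=x^4-6x^2+3.\]
Since $-6\le\mathrm{He}_4(x)\le x^4+3$ and $\phi_v/\phi_1\le v^{-1/2}$, this gives
\[-\kappa^2\le\psi(\zeta)\le\kappa^2(\zeta^4+3)/4.\]
The lower bound shows that the probability in step 2 of CT is at most $1$. The accepted $\zeta$ therefore form a Poisson process of intensity $(R-r\psi)_+\phi_1\le2R\phi_1$. The upper bound shows that $r\psi>R$ only if $\zeta^2>L$. By Cauchy--Schwarz,
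\begin{equation}\label{eq:e0}
\eps_0:=\int(r\psi-R)_+\phi_1=O(re^{-L/4}).
\end{equation}

We also use \cite[Corollary 2]{KL}. If $v_1,\dots,v_l$ are independent $\N(0,C)$ with $\|C\|\le\Lambda$ and $\Tr C\le T$, then for $u\ge1$, except with probability $e^{-u}$,
\begin{equation}\label{eq:kl}
\Big\|\sum_{j\le l}(v_jv_j^T-C)\Big\|=O\Big(\sqrt{l\Lambda(T+\Lambda u)}+T+\Lambda u\Big).
\end{equation}

\subsection{Proof of the density bound (Lemma \ref{lem:ct})}
\begin{proof}
After a linear change of variables we may assume $S=I$. Then $C=Z^TZ$ satisfies $\|C\|\le\Lambda$, $\Tr C\le T$ and $z^TCz\le T$. Each atom carries an independent vector $v=Z^Tg\sim\N(0,C)$. Give the atoms independent uniform arrival times in $[0,1]$. Summing over those that have arrived by time $\theta$, put
\[\nu_\theta=\sum wv,\qquad \Delta_\theta=\sum s\,vv^T-\theta C.\]
Thus $\nu=\nu_1$ and $\hat S=I-\Delta_1$.

Call an atom \emph{large} if $\tau\|v\|^2>\delta$. Let $\theta^*$ be the first time at which a large atom arrives or $\|\Delta_\theta\|\ge\delta$, capped at $1$. For $\theta\le\theta^*$ define
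\[M_\theta=\N(z;\nu_\theta,I-\Delta_\theta),\]
except that $M$ drops to $0$ when a large atom arrives. Since $s\le\tau$, any other atom leaves $\|\Delta\|\le2\delta$, so $M$ is well defined and bounded. Write $\mathcal L$ for the generator of this process before $\theta^*$, and put $Q=(I-\Delta_\theta)^{-1}\preceq\frac43I$.

\emph{Step 1: $M$ is nearly a submartingale.} Fix the current values and a vector $v$ that is not large. For $0\le s\le\tau$ let
\[h(w,s)=\N(z;\nu_\theta+wv,\,I-\Delta_\theta-s\,vv^T).\]
Gaussian convolution gives $\int h(\sqrt\tau\zeta,\tau)\phi_{1-x}(\zeta)\,d\zeta=h(0,\tau x)$ for $0\le x<1$. Use this at $x=0$ and $x=\kappa$, and differentiate it at $x=0$. Since $\kappa\tau=1/r$ and $h(0,0)=M_\theta$, we obtain the exact identity
\begin{equation}\label{eq:cancel}
r\big(h(0,1/r)-M_\theta\big)+\int\big(h(\sqrt\tau\zeta,\tau)-M_\theta\big)(R-r\psi)\phi_1\,d\zeta=\partial_sh(0,0).
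\end{equation}
The right side equals $-D(v)$, where for any $v$ we define
\[D(v)=\tfrac12M_\theta\big((v^TQ(z-\nu_\theta))^2-v^TQv\big)\ge-M_\theta\|v\|^2.\]
The jumps with vector $v$ contribute the left side of \eqref{eq:cancel} to $\mathcal LM$, with $R-r\psi$ replaced by its positive part. As $h\ge0$, this contribution is at least $-D(v)-\eps_0M_\theta$. The drift $-C$ of $\Delta$ contributes $\E D(v)$. Large atoms arrive at rate at most $3r\Pr(\text{large})$. Hence
\[\mathcal LM\ge-\eps_1M,\qquad \eps_1=\eps_0+\E[\|v\|^2;\text{large}]+3r\Pr(\text{large}).\]
Now $\E e^{\|v\|^2/(4\Lambda)}\le e^{T/(2\Lambda)}$ and $\delta/\tau=c_1LT$, so $\Pr(\text{large})\le e^{-2u}$. With $\E\|v\|^4\le3T^2$ and \eqref{eq:e0}, this gives $\eps_1=O(re^{-L/4})$. Dynkin's formula yields
\begin{equation}\label{eq:first}
\E M_{\theta^*}\ge e^{-\eps_1}M_0.
\end{equation}

\emph{Step 2: a second moment bound.} Apply $x^TQx\ge2z^Tx-z^TQ^{-1}z$ with $x=z-\nu_\theta$. This gives
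\[(M_\theta/M_0)^2\le\Phi_\theta:=\frac{\exp(2z^T\nu_\theta-z^T\Delta_\theta z)}{\det(I-\Delta_\theta)},\]
where $\Phi$ also drops to $0$ at a large atom. Put $b=z^Tv$ and $d=v^TQv$. The drift contributes $\E b^2-\E d$ to $\mathcal L\Phi/\Phi$. An atom that is not large has $sd\le1/3$ and multiplies $\Phi$ by
\[e^{2wb-sb^2}/(1-sd).\]

For a plain atom this factor is at most $1-sb^2+\frac12s^2b^4+sd+2s^2d^2$. That expression is positive, so it bounds the factor for large atoms too. Plain atoms have rate $r=1/s$, so the terms linear in $s$ cancel the drift. What remains is at most $(\frac12\E b^4+2\E d^2)/r\le26T^2/r\le R$.

Corrective atoms contribute at most
\[2R\cdot\tfrac32\,\E e^{2\sqrt\tau\zeta b-\tau b^2}=3R\,\E e^{\tau b^2}\le3R(1-2\tau T)^{-1/2}\le4R.\]
Thus $\mathcal L\Phi\le5R\Phi$, and $e^{-5R\theta}\Phi_\theta$ stopped at $\theta^*$ is a nonnegative local supermartingale. By \eqref{eq:sizes},
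\begin{equation}\label{eq:second}
\E M_{\theta^*}^2\le e^{5R}M_0^2\le e^{u/2}M_0^2.
\end{equation}

\emph{Step 3: failure is rarer still.} Let $\mathcal B$ be the event that there are more than $6r$ atoms or that $\sup_{\theta\le1}\|\Delta_\theta\|\ge\delta$. We show that $\Pr(\mathcal B)=O(re^{-u})$.

Let $N_\theta$ count the plain atoms. By the maximal form of Bernstein's inequality, $\sup_\theta|N_\theta-r\theta|\le2\sqrt{ru}$ except with probability $2e^{-u}$. Since $R\le u/10$, there are at most $2u$ corrective atoms except with probability $e^{-u}$. On these events $N_1\le3r$ and there are at most $5r$ atoms in all.

Apply \eqref{eq:kl} to the first $l$ plain vectors for each $l\le3r$, and to the first $\lceil2u\rceil$ corrective vectors. Recall that $\Lambda u=LT$. Outside an event of probability $O(re^{-u})$ we get
\[\sup_\theta\|\Delta_\theta\|\le O\Big(\sqrt{\frac{\Lambda LT}r}+\frac{LT}r\Big)+2\Lambda\sqrt{\frac ur}+O(\tau LT)=O\Big(\frac\delta{\sqrt{c_2}}+\frac\delta{c_1}\Big)<\delta.\]

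\emph{Step 4: conclusion.} By \eqref{eq:second} and Cauchy--Schwarz, $\E[M_{\theta^*};\mathcal B]=O(\sqrt r\,e^{-u/4})M_0$. Off $\mathcal B$ the event $\mathcal G$ holds, and $M_{\theta^*}$ is either $0$ or $\N(z;\nu,\hat S)$. Subtracting from \eqref{eq:first} and using $u\ge L$ proves the lemma.
\end{proof}

\subsection{Proof of the cost bound (Lemma \ref{lem:cost})}
\begin{proof}
Each kernel entry is evaluated once and stored. The set $O_i$ is a union of at most $m$ sets $U_i$ drawn from disjoint windows. Hence $|O_i|\le2^{1-i}n+mL=\Ot(n/2^i)$. LC adds at most $|U_i|$ rows to $P_i$, and CT only reduces their number. So $P_i$ has at most $|O_i|$ rows.

Consider a window of length $B$. After step 1 of Algorithm \ref{alg:main}, $P_i$ has at most $6r=\Ot(2^iB/\sigma^4)$ rows. Before that step it has at most $B$ more rows than in the parent's thinned state, so the same order applies. Stored on its nonzero columns, each layer therefore has
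\[\Ot(2^iB/\sigma^4)\cdot\Ot(n/2^i)=\Ot(nB/\sigma^4)\]
entries. As a layer has no more rows than columns, this also bounds the sizes of $H_i$ and of the Gaussian sketch. Every other matrix formed has size at most $B\times O(n)$.

Suppose two factors and their product each have at most $e_*$ entries, and the smallest of the three dimensions is $s$. Cutting into $s\times s$ blocks shows that the product costs $O(e_*s^{\omega-2})$. Cholesky factorisation and triangular inversion of size $s$ cost $O(s^\omega)$ by block recursion \cite{BH}. The Poisson counts need only be generated up to $O(n)$, and truncating them there changes the output law by at most $O(Jne^{-L})$, which is absorbed by the choice of $c_0$.

A window needs $O(m^2)$ such operations, each with $s=O(n)$, so it costs $\Ot(n^{\omega-1}B/\sigma^4)$. The window lengths sum to $n$ at each of the $m+1$ depths.
\end{proof}

\section{Lower bounds}
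Parts (ii) and (iii) use an indexing argument of the kind familiar from sketches of quadratic forms \cite{Andoni}.

\begin{proof}[Proof of Lemma \ref{lem:lb}]
\emph{(i)} Compare the Gram matrix $I$ with the one that also has $k(x_s,x_t)=1$ for a single pair $s\ne t$. The exact value of $\Pr(y_sy_t>0)$ is $1/2$ for the first. For the second the correlation is at least $1/2$, so it is at least $2/3$. The two runs agree until that entry is evaluated. On input $I$, each entry must therefore be evaluated with probability at least $\frac16-\frac2{20}$.

\emph{The instance for (ii) and (iii).} Fix a round $t>n/2$ and let $b_t$ be the expected number of bits read in it. Since $b_t$ does not depend on the kernel, we may tailor the kernel to $t$. Let $h\le n/8$ be a large integer, and let $N$ be the largest multiple of $h$ with $2N<t$.

There is an absolute $C\ge1$ such that at least half of all $h\times h$ sign matrices have norm at most $C\sqrt h$ \cite[Theorem 4.4.5]{Vershynin}. Let $\Xi$ be block diagonal, with $N/h$ independent blocks uniform on this set. Its entropy is at least $Nh-N/h$ bits. Put $\theta=1/(3C\sqrt h)$. Give the first $2N$ rounds, denoted $O$, the covariance defined by
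\[A_{OO}^{-1}=\frac1{1+\sigma^2}\left(\frac43I+\theta\begin{pmatrix}0&\Xi\\\Xi^T&0\end{pmatrix}\right).\]
Then $K=A_{OO}-\sigma^2I$ satisfies $I/5\preceq K\preceq I$. The kernel vanishes on all other rounds except $t$.

For a position $(i,j)$ inside a block, give $x_t$ the covariance vector $v=(e_i+e_{N+j})/4$ with $O$. Then
\begin{equation}\label{eq:quad}
v^TA_{OO}^{-1}v=\frac{1/6+\theta\,\Xi_{ij}/8}{1+\sigma^2}.
\end{equation}
The new column does not depend on $\Xi$, and the memory before round $t$ does not depend on $(i,j)$. Suppose each $\Xi_{ij}$ can be guessed with error at most $1/4$ from the coins, the bits read in round $t$, and $O(N\log h)$ further bits that do not depend on $(i,j)$. Fano's inequality then gives
\[b_t+O(N\log h)\ge Nh-N/h-0.82\,Nh,\]
so $b_t=\Omega(nh)$. Summing over $t$ gives traffic $\Omega(n^2h)$.

\emph{(iii)} Set $k(x_t,x_t)=1$. The kernel is positive semidefinite because $v^TK^{-1}v\le5/8$. By \eqref{eq:quad} the two possible predictive variances differ by at least $\theta/8$. The estimate therefore identifies $\Xi_{ij}$ if $\alpha<\theta/16$, which allows $h=\Omega(\min\{\alpha^{-2},n\})$.

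\emph{(ii)} Put $\varsigma=\sqrt\theta/300$ and choose $h=\Omega(\min\{\sigma^{-4},n\})$ so that $\sigma\le\varsigma$. Set
\[k(x_t,x_t)=\frac{1/6+\theta/8}{1+\sigma^2}+2\sigma^2\le1.\]
The kernel is positive semidefinite because $v^T(K^{-1}-A_{OO}^{-1})v=\sigma^2v^TK^{-1}A_{OO}^{-1}v\le2\sigma^2$. The predictive variance is $3\sigma^2$ if $\Xi_{ij}=1$ and at least $\theta/8$ otherwise. The predictive mean is $v^T\beta$ with $\beta=A_{OO}^{-1}y_O$, whose coordinates have variance at most $5/3$.

As further bits, supply the vector $\tilde\beta$ obtained by clipping $\beta$ to $[-10,10]$ and rounding to multiples of $\varsigma$. Guess $\Xi_{ij}=1$ when $|y_t-v^T\tilde\beta|\le10\varsigma$. Under the exact law the error is below $1/10$. This follows from Chebyshev's inequality if $\Xi_{ij}=1$, and from the maximum of the Gaussian density if $\Xi_{ij}=-1$. Under the sampler's law the error is at most $\frac1{10}+\frac1{20}<\frac14$.
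\end{proof}

\section{Summary of algorithms}
\label{app:table}
\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method&Kernels&Online&Time\\
\midrule
Incremental Cholesky&any&yes&$O(n^3)$\\
RFF, as bounded in \cite{SAP}&stationary&yes (bound for fixed inputs)&$O(n^3\log n)$\\
CIQ, as bounded in \cite{SAP}&any&no&$O(n^{2.5}\log n)$\\
Block Cholesky&any&no&$O(n^\omega)$\\
Gibbs \cite{LD,ALZ}&any&no&$\Ot(n^2)$\\
Algorithm \ref{alg:main}&any&yes&$\Ot(n^\omega)$\\
\bottomrule
\end{tabular}
\caption{Cost of $n$ outputs at fixed noise variance and fixed total variation error.}
\end{table}

\section{Further work}
We do not know whether online sampling is possible in $\Ot(n^2)$ time, or in subcubic time without fast matrix multiplication. With $\omega$ near $9/4$, Theorem \ref{thm:main} is subcubic for $\sigma^2\ge n^{-3/8+c}$ with any fixed $c>0$, while Lemma \ref{lem:lb} makes fixed schedules cubic for $\sigma^2\le n^{-1/2}$. The range in between is open. A rounding analysis, and a reduction of the logarithmic factors, would be the first steps towards an implementation.

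\end{document}
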